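# A short proof of the error bounds for vector inverse mixed quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the residual error bound of Wang et al. for the vector inverse mixed quasi-variational inequality (VIMQVI). The assumptions and the constant are theirs: the data are Lipschitz continuous strongly monotone couples, the projection depends on the moving set with a small Lipschitz constant, and the projection parameter exceeds an explicit threshold. We write the residual in terms of a reflection, after which the bound follows from the triangle inequality and a difference of two squares. The constant is taken at an index attaining the residual gap function, or maximized over all indices; an example shows that an arbitrary index cannot be used. The same estimate, with invariance of domain, shows that the assumed common solution of the component problems is unnecessary.

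**MSC:** 49J40; 47H09; 90C33

**Keywords:** Vector inverse mixed quasi-variational inequality; Gap function; Error bound; Generalized $f$-projection operator; Reflection

## 1 Introduction

Variational inequalities (VI) and quasi-variational inequalities (QVI) describe equilibria under fixed and moving constraints, respectively. In their inverse versions, the constraint is imposed on a response $h(x)$ to the decision $x$. Vector versions allow several criteria at once.

An error bound estimates the distance to the solution set by a computable gap function. For strongly monotone, Lipschitz continuous VI, the classical bound in terms of the projection residual goes back to Pang [1]; see [2, Theorem 2.3.3], and [3] for a refinement. Aussel et al. [4] obtained error bounds for inverse QVI. Li and Zou [5] treated inverse mixed QVI by means of the generalized $f$-projection operator of Wu and Huang [6]. Wang et al. [7] introduced the vector inverse mixed quasi-variational inequality (VIMQVI), and Chang et al. [8] studied a set-valued extension. The main result of [7] is its Theorem 3.2, a global residual error bound from which its other error bounds are deduced. Its proof follows the classical pattern: the inequality satisfied by a solution is added to that of an auxiliary projection, and the sum is expanded and estimated term by term.

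Short arguments are known under stronger assumptions. For inverse QVI, Tran [9, Lemma 2.8] uses only the nonexpansiveness of the projection. This needs a smallness condition that fails for every parameter once the Lipschitz constant is at least $\sqrt2$ times the monotonicity modulus. Closest to our argument is that of Smith and Jalilzadeh [10, Sect. 5]. For affine data and a fixed set, they use the nonexpansiveness of the reflection to show that the residual is strongly monotone under a spectral condition. Under the assumptions of [7], however, the residual need not be monotone. It is natural to ask whether the full theorem has an equally short proof.

In this paper, we give such a proof. Twice the residual is the difference between $h+\rho F_i$ and a reflection of $h-\rho F_i$. For a strongly monotone couple, the first of these two mappings separates points more than the second, and a reflection cannot increase distances. Hence the residual separates points, provided that the set moves slowly enough. The passage to sums and differences is due to Minty [11], and reflections are familiar from the splitting methods of Lions and Mercier [12]. Our contribution is to apply these tools to the norm of the residual, where they give the bound of [7] on its whole parameter range.

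## 2 Preliminaries

Throughout, $K:\mathbb R^n\to2^{\mathbb R^n}$ has nonempty closed convex values, $h,F_i:\mathbb R^n\to\mathbb R^n$ are mappings, and $f_i:\mathbb R^n\to\mathbb R$ are convex functions, $i=1,\dots,m$. The problem VIMQVI is to find $\bar x$ with $h(\bar x)\in K(\bar x)$ such that

$$\big(\langle F_i(\bar x),y-h(\bar x)\rangle+f_i(y)-f_i(h(\bar x))\big)_{i=1}^m\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in K(\bar x).$$

Its solution set is denoted by $\mathrm{Sol}$. The $i$th component problem $(\mathrm{IMQVI})^i$ is to find $\bar x$ with $h(\bar x)\in K(\bar x)$ such that

$$\langle F_i(\bar x),y-h(\bar x)\rangle+f_i(y)-f_i(h(\bar x))\ge0,\qquad\forall y\in K(\bar x).$$

Every solution of a component problem belongs to $\mathrm{Sol}$. In [7], feasibility is printed as $\bar x\in K(\bar x)$, but the proofs use $h(\bar x)\in K(\bar x)$. Remark 3.2 shows that the latter is the condition needed.

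**Definition 2.1** ([4]) The pair $(F_i,h)$ is a *strongly monotone couple* with modulus $\mu_i>0$ if

$$\langle F_i(x)-F_i(y),h(x)-h(y)\rangle\ge\mu_i\|x-y\|^2,\qquad\forall x,y\in\mathbb R^n.$$

**Definition 2.2** ([6]) Let $C\subset\mathbb R^n$ be nonempty, closed and convex, let $f:\mathbb R^n\to\mathbb R$ be convex, and let $\rho>0$. The *generalized $f$-projection* $\Pi^{\rho f}_Cz$ of $z\in\mathbb R^n$ is the minimizer over $C$ of

$$\theta(y)=\tfrac12\|y-z\|^2+\rho f(y).$$

The minimizer exists and is unique because $\theta$ is continuous, coercive and strictly convex. The next lemma is classical (see [13]); we prove it to keep the paper self-contained.

**Lemma 2.1** *Write $\Pi=\Pi_C^{\rho f}$.*

(i) *$p=\Pi z$ if and only if $p\in C$ and*
$$\langle p-z,y-p\rangle+\rho f(y)-\rho f(p)\ge0,\qquad\forall y\in C.\tag{1}$$

(ii) *The reflection $2\Pi-I$ is nonexpansive.*

*Proof* (i) If $p=\Pi z$, then for $y\in C$ and $0<t\le1$, convexity gives

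$$0\le\frac{\theta(p+t(y-p))-\theta(p)}t\le\langle p-z,y-p\rangle+\rho f(y)-\rho f(p)+\frac t2\|y-p\|^2.$$

Letting $t\to0$ yields (1). Conversely, expanding the square shows that (1) is the same as

$$\theta(y)-\theta(p)\ge\tfrac12\|y-p\|^2,\qquad\forall y\in C.\tag{2}$$

(ii) Let $p=\Pi z$ and $q=\Pi w$. Adding (1) for these two points, each tested at the other, gives $\|p-q\|^2\le\langle z-w,p-q\rangle$. This is equivalent to $\|2(p-q)-(z-w)\|^2\le\|z-w\|^2$. ∎

## 3 Residual gap functions

For $\rho>0$, the residuals and the residual gap function of [7] are

$$R^i_\rho(x)=h(x)-\Pi^{\rho f_i}_{K(x)}[h(x)-\rho F_i(x)],\qquad r_\rho(x)=\min_{1\le i\le m}\|R^i_\rho(x)\|.$$

By Lemma 2.1(i), the zeros of $R^i_\rho$ are exactly the solutions of $(\mathrm{IMQVI})^i$.

For an index $i$ and a parameter $\rho>0$, we consider the following assumptions of [7].

**(A1)** $F_i$ is $L_i$-Lipschitz continuous, $h$ is $l$-Lipschitz continuous, and $(F_i,h)$ is a strongly monotone couple with modulus $\mu_i$.

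**(A2)** There is $k_i\ge0$ such that, for all $x,y\in\mathbb R^n$ and $z=h(x)-\rho F_i(x)$,
$$\big\|\Pi^{\rho f_i}_{K(x)}z-\Pi^{\rho f_i}_{K(y)}z\big\|\le k_i\|x-y\|.$$

**(A3)** $k_i<\mu_i/L_i$ and $\rho>k_il/(\mu_i-k_iL_i)$.

Put
$$c_i(\rho)=\frac{\rho\mu_i}{\rho L_i+l}-k_i.$$
Assumption (A3) says precisely that $c_i(\rho)>0$.

**Theorem 3.1** *If* (A1) *and* (A2) *hold for $i$ and $\rho$, then*

$$\|R^i_\rho(x)-R^i_\rho(y)\|\ge c_i(\rho)\|x-y\|,\qquad\forall x,y\in\mathbb R^n.$$

*Proof* Set $u=h+\rho F_i$, $v=h-\rho F_i$ and $S_x=2\Pi^{\rho f_i}_{K(x)}-I$. Since $u+v=2h$,

$$2R^i_\rho(x)=u(x)-S_xv(x).\tag{3}$$

Let $d=\|x-y\|>0$, $U=\|u(x)-u(y)\|$ and $V=\|v(x)-v(y)\|$. By (A2) and Lemma 2.1(ii),

$$\|S_xv(x)-S_yv(y)\|\le\|S_xv(x)-S_yv(x)\|+\|S_yv(x)-S_yv(y)\|\le2k_id+V.\tag{4}$$

By (A1), we have $U+V\le2(\rho L_i+l)d$ and

$$U^2-V^2=4\rho\langle F_i(x)-F_i(y),h(x)-h(y)\rangle\ge4\rho\mu_id^2.$$

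Hence (3) and (4) give

$$2\|R^i_\rho(x)-R^i_\rho(y)\|\ge U-V-2k_id=\frac{U^2-V^2}{U+V}-2k_id\ge2c_i(\rho)d.\qquad∎$$

Taking $y$ to be a solution gives the main theorem of [7].

**Theorem 3.2** *Let* (A1)–(A3) *hold for $i$ and $\rho$. Suppose that $(\mathrm{IMQVI})^i$ has a solution, as it does when the component problems have a common solution. Then, for every $x\in\mathbb R^n$,*

$$d(x,\mathrm{Sol})\le\frac{\rho L_i+l}{\rho\mu_i-\rho k_iL_i-k_il}\,\|R^i_\rho(x)\|.\tag{5}$$

*In particular, if $i$ attains the minimum in $r_\rho(x)$, then $\|R^i_\rho(x)\|$ may be replaced by $r_\rho(x)$. If the assumptions hold for every $i$, then*

$$d(x,\mathrm{Sol})\le M(\rho)\,r_\rho(x),\quad\forall x\in\mathbb R^n,\qquad\text{where }M(\rho)=\max_{1\le i\le m}\frac{\rho L_i+l}{\rho\mu_i-\rho k_iL_i-k_il}.\tag{6}$$

*Proof* Let $\bar x$ solve $(\mathrm{IMQVI})^i$. Then $\bar x\in\mathrm{Sol}$ and $R^i_\rho(\bar x)=0$, so Theorem 3.1 gives $\|x-\bar x\|\le\|R^i_\rho(x)\|/c_i(\rho)$. This proves (5). Choosing an index that attains $r_\rho(x)$ gives the other assertions. ∎

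**Remark 3.1** The proof in [7] combines the problem's inequality with that of a projection and splits the result into four inner products. It then discards a square, applies the Cauchy–Schwarz inequality twice, and uses (A2) in each application. Identity (3) replaces this computation. The property of the projection behind both proofs is the same, but here it enters only through Lemma 2.1(ii), and each of (A1) and (A2) is used once. The constant is also explained: $\rho\mu_i/(\rho L_i+l)$ is the rate at which the residual separates points when the set is fixed, and moving the set costs $k_i$.

**Remark 3.2** Two points in the statement of [7, Theorem 3.2] have to be read as we have read them. In both examples below, $n=1$ and $f_i=0$.

(a) The index in the constant is left unquantified in [7], and it cannot be arbitrary. Take $m=2$, $K\equiv\mathbb R$, $h(x)=F_1(x)=x$, $F_2(x)=x/10$, $\rho=1$ and $k_1=k_2=1/20$. Then (A1)–(A3) hold with $l=L_1=\mu_1=1$ and $L_2=\mu_2=1/10$, and $0$ is a common solution. We have $\mathrm{Sol}=\{0\}$ and $r_1(x)=|x|/10$. The constant for $i=1$ is $20/9$, which would give the false bound $|x|\le2|x|/9$.

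(b) Take $m=1$, $K\equiv[0,1]$, $h(x)=x-2$ and $F_1(x)=x$. Then (A1)–(A3) hold for any $\rho>0$ and small $k_1>0$. If feasibility meant $\bar x\in K(\bar x)$, the solution set would be $[0,1]$. Since $r_\rho(2)=0$, no error bound could hold.

Theorem 3.1 compares two arbitrary points, so it also yields existence. We use Brouwer's invariance of domain theorem [14, Theorem 2B.3]: a continuous injective mapping from $\mathbb R^n$ to $\mathbb R^n$ has open range.

**Theorem 3.3** *If* (A1)–(A3) *hold for $i$ and $\rho$, then $(\mathrm{IMQVI})^i$ has exactly one solution. Thus the solvability assumption in Theorem 3.2 can be omitted.*

*Proof* By (3) and (4), $2\|R^i_\rho(x)-R^i_\rho(y)\|\le U+V+2k_id$, so $R^i_\rho$ is Lipschitz continuous. By Theorem 3.1 it is injective, and so its range is open. If $R^i_\rho(x_j)$ converges, then $(x_j)$ is a Cauchy sequence by Theorem 3.1, and so the range is also closed. Hence $R^i_\rho$ is a bijection of $\mathbb R^n$ and has exactly one zero. ∎

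**Remark 3.3** For $n=1$, take $K\equiv\mathbb R$, $f_1=f_2=0$, $h(x)=x$, $F_1(x)=x-1$ and $F_2(x)=x+1$. The component problems have no common solution, but (6) applies. Here $\mathrm{Sol}=[-1,1]$ and $r_\rho(0)=\rho$. Thus $r_\rho$ need not vanish on all of $\mathrm{Sol}$, contrary to [7, Theorem 3.1]. We have not used that assertion.

**Remark 3.4** The parallelogram law gives $U+V\le\sqrt{2(U^2+V^2)}\le2\sqrt{\rho^2L_i^2+l^2}\,d$. Hence Theorem 3.1 also holds with the larger constant $\rho\mu_i/\sqrt{\rho^2L_i^2+l^2}-k_i$.

## 4 Regularized gap functions and D-gap functions

For completeness, we derive the other two error bounds of [7]. Put

$$\psi^i_\rho(x,y)=\langle F_i(x),h(x)-y\rangle+f_i(h(x))-f_i(y)-\frac1{2\rho}\|h(x)-y\|^2,\qquad g^i_\rho(x)=\sup_{y\in K(x)}\psi^i_\rho(x,y).$$

Up to a term independent of $y$, the function $-\rho\psi^i_\rho(x,\cdot)$ is the function $\theta$ of Definition 2.2 with $f=f_i$ and $z=h(x)-\rho F_i(x)$. The supremum is therefore attained at $p^i_\rho=h(x)-R^i_\rho(x)$.

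### 4.1 Regularized gap function

The regularized gap function is $\phi_\rho=\min_ig^i_\rho$.

**Corollary 1** *Let* (A1)–(A3) *hold for $\rho$ and every $i$. If $h(x)\in K(x)$, then*

$$d(x,\mathrm{Sol})\le M(\rho)\sqrt{2\rho\,\phi_\rho(x)}.$$

*Proof* Since $\psi^i_\rho(x,h(x))=0$, inequality (2) with $y=h(x)$ reads $\rho g^i_\rho(x)\ge\frac12\|R^i_\rho(x)\|^2$. Thus $r_\rho(x)^2\le2\rho\phi_\rho(x)$, and Theorems 3.2 and 3.3 apply. ∎

### 4.2 D-gap function

For $\alpha>\beta>0$, the D-gap function is $G_{\alpha\beta}=\min_i(g^i_\alpha-g^i_\beta)$. The following comparison is [7, Theorem 4.2]. We prove it by the argument of Yamashita et al. [15] for VI.

**Theorem 4.1** *Let $\delta=\frac12\big(\frac1\beta-\frac1\alpha\big)$. Then $\delta\,r_\beta(x)^2\le G_{\alpha\beta}(x)\le\delta\,r_\alpha(x)^2$ for every $x\in\mathbb R^n$.*

*Proof* We have $\psi^i_\alpha(x,y)-\psi^i_\beta(x,y)=\delta\|h(x)-y\|^2$. Evaluating at $y=p^i_\beta$ and at $y=p^i_\alpha$ gives

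$$\delta\|R^i_\beta(x)\|^2\le g^i_\alpha(x)-g^i_\beta(x)\le\delta\|R^i_\alpha(x)\|^2.$$

Now minimize over $i$. ∎

Combining Theorems 3.2, 3.3 and 4.1, we obtain a global bound.

**Corollary 2** *Let* (A1)–(A3) *hold for $\rho=\beta$ and every $i$, and let $\alpha>\beta$. Then, for every $x\in\mathbb R^n$,*

$$d(x,\mathrm{Sol})\le M(\beta)\sqrt{\frac{2\alpha\beta}{\alpha-\beta}\,G_{\alpha\beta}(x)}.$$

In both corollaries, $M$ may be replaced by the constant in (5) for an index attaining the corresponding residual gap function at $x$.

## 5 Concluding remarks

Under (A1)–(A3), the residual error bound for VIMQVI expresses the fact that each residual $R^i_\rho$ separates points at the rate $c_i(\rho)>0$. Identity (3) reduces this fact to the triangle inequality and a difference of two squares. The proof of Theorem 3.2 uses nothing beyond the elementary Lemma 2.1. Invariance of domain is needed only for the additional conclusion that solvability need not be assumed.
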